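# Square-root error bounds for smooth reformulations of complementarity problems and the number of auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov obtained a square-root error bound for the nonlinear complementarity problem from a 2-regular reformulation whose derivative is only Lipschitzian. We determine what it costs to make the reformulation smoother. For problems of dimension $m$, we allow any number of equations and $k$ locally bounded auxiliary variables, and we measure the error in the original variables. We prove that a $C^2$ reformulation with the square-root bound, both at 2-regular solutions and at all solutions of affine problems, exists if and only if $m\le k(k+3)/2$. Thus about $\sqrt{2m}$ auxiliary variables are necessary and sufficient. Asking for the bound only at 2-regular solutions saves at most one variable, and asking for $C^\infty$ smoothness costs at most one more. If the second derivative must exist everywhere but need not be continuous, one auxiliary variable suffices in every dimension. We also give a consequence for the exterior penalty method.

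**Key words.** error bound – 2-regularity – nonlinear complementarity problem – smooth reformulation – slack variables – exterior penalty

## 1. Error bounds and smooth reformulations

Error bounds for equations apply to every set that can be described by equations, but their strength depends on the description. A basic example is the solution set $D$ of the nonlinear complementarity problem (NCP)
$$x\ge0,\qquad g(x)\ge0,\qquad \langle x,g(x)\rangle=0,$$
where $g:\mathbb R^m\to\mathbb R^m$ is continuous. This is the zero set of the mapping
$$F_i(x)=2x_ig_i(x)-(\min\{0,x_i+g_i(x)\})^2,\qquad i=1,\dots,m. \tag{1}$$
Even for affine $g$, the mapping $F$ need not be twice differentiable. Izmailov and Solodov [4] extended the error bounds of 2-regularity theory to mappings with Lipschitzian derivatives, and applied them to $F$. For this mapping, 2-regularity at $\bar x$ means that no nonzero $h\in\ker F'(\bar x)$ satisfies $(F')'(\bar x;h)h\in\operatorname{im}F'(\bar x)$.

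**Theorem 1** ([4, Theorem 6, (32) and (38)]). *Let $g$ have a Lipschitzian derivative near $\bar x\in D$ and be twice differentiable at $\bar x$. If $F$ is 2-regular at $\bar x$, then $\bar x$ is isolated in $D$, and for some $M>0$ and all $x$ near $\bar x$,*
$$\operatorname{dist}(x,D)\le M\|F(x)\|^{1/2}. \tag{2}$$
*In particular, $F$ is 2-regular at $\bar x$ if $h=0$ is the only solution of*
$$\begin{aligned}\min\{h_i,(g'(\bar x)h)_i\}&=0&&\text{if }\bar x_i=g_i(\bar x)=0,\\ (g'(\bar x)h)_i&=0&&\text{if }\bar x_i>0,\\ h_i&=0&&\text{if }g_i(\bar x)>0.\end{aligned} \tag{3}$$

We call $\bar x$ a *2-regular solution* if it meets the assumptions leading to (2). When $g$ is affine, (2) holds near every solution, isolated or not. Indeed, Robinson's theorem [8] gives the local bound $\operatorname{dist}(x,D)\le M\|\min\{x,g(x)\}\|$, and $|F_i(x)|\ge(\min\{x_i,g_i(x)\})^2$.

We ask how far the smoothness of $F$ can be improved without losing (2). Some auxiliary variables will be unavoidable, and the problem is to find how many. Let
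$$\Gamma=\{(a,b)\in\mathbb R^m_+\times\mathbb R^m_+\mid\langle a,b\rangle=0\}.$$

**Definition 1.** A *reformulation with $k$ auxiliary variables* is a continuous mapping $\Phi:\mathbb R^m\times\mathbb R^m\times\mathbb R^k\to\mathbb R^N$, with $N$ arbitrary, such that $(a,b)\in\Gamma$ if and only if $\Phi(a,b,u)=0$ for some $u$. We require that $u$ can be chosen bounded when $(a,b)\in\Gamma$ is bounded. The associated residual of NCP is
$$G(x,u)=\Phi(x,g(x),u).$$

**Definition 2.** A reformulation has the *square-root bound* at $\bar x\in D$ if, for every compact $U\subset\mathbb R^k$, there exist $M>0$ and a neighborhood $V$ of $\bar x$ such that
$$\operatorname{dist}(x,D)\le M\|G(x,u)\|^{1/2}\qquad\forall\,x\in V,\ u\in U.$$

Squared slack variables give such a reformulation with $k=m$, namely $a_ib_i=0$ and $a_i+b_i=u_i^2$; see [1] for a recent study of this device. The liftings in [9, 3] also use one variable per complementarity pair. Motzkin [6] and Pecker [7] showed that a single auxiliary variable turns any system of polynomial inequalities into a polynomial equation, but their results concern only the solution set. An equation of this kind for two inequalities, such as (7) below, reduces the count to $\lceil m/2\rceil$ and retains (2). We know of no earlier $C^2$ construction that retains (2) with $o(m)$ variables, and of no lower bound growing with $m$ that applies to all $C^2$ mappings.

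The answer is given by the numbers
$$m_k=\frac{k(k+3)}2,\qquad \kappa(m)=\min\{k\ge0\mid m\le m_k\}=\left\lceil\frac{\sqrt{8m+9}-3}{2}\right\rceil .$$
For example, $\kappa(1000)=44$. Let $m\ge2$, and require the square-root bound at all 2-regular solutions and at all solutions of affine problems. The least number of auxiliary variables is then as follows.

| Smoothness of $\Phi$ | Least $k$ |
|---|---|
| locally Lipschitzian derivative | $0$, by (1) |
| twice differentiable everywhere | $1$ |
| $C^2$ | $\kappa(m)$ |
| $C^\infty$ | $\kappa(m)$ or $\kappa(m)+1$ |

In Sect. 2 we prove the lower bound by following the cone $T_2$ of 2-regularity theory along a chain of faces of the orthant. Chains of faces also give lower bounds on the number of polynomial inequalities describing a polytope [2]; here we count ranks of derivatives instead. Sect. 3 contains the constructions. Their limiting step, the summation of rescaled pieces, is a classical device in the spirit of Whitney's example [10]. In Sect. 4 we return to NCP and prove the main result, Theorem 3. Sect. 5 treats penalty methods.

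All norms are Euclidean. We write $e^i$ for the standard basis vectors and $\mathbf 1$ for the vector of ones. In any dimension, $d(a)$ is the distance from $a$ to the nonnegative orthant. Note that $d(a)\le d(a-c)$ for $c\ge0$. By $\chi$ we denote a $C^\infty$ function with values in $[0,1]$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$.

## 2. The cone $T_2$. A lower bound on the number of auxiliary variables

For a $C^2$ mapping $H:\mathbb R^n\to\mathbb R^N$, the cone used in [4] takes the form
$$T_2(H,z)=\{h\in\ker H'(z)\mid H''(z)[h,h]\in\operatorname{im}H'(z)\}.$$
Let $\tau(H,z)$ be the largest dimension of a linear subspace contained in this cone. Let $P(z)$ be the orthogonal projector onto $(\operatorname{im}H'(z))^\perp$.

*Remark 1.* Suppose that $H(z)=0$ and $h\in T_2(H,z)$. Choose $\tilde h$ with $H'(z)\tilde h=-\frac12H''(z)[h,h]$. By Taylor's formula,
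$$H(z+th+t^2\tilde h)=o(t^2).$$
If $H$ is $C^3$, the right-hand side is $O(t^3)$.

We need two lemmas on $\tau$. The first uses a covering by manifolds, as in Morse's treatment of critical sets [5].

**Lemma 1.** *For $j\ge1$, the set $\{z\mid H(z)=0,\ \tau(H,z)<j\}$ is contained in countably many $C^1$ manifolds of dimension less than $j$.*

*Proof.* Fix $r$, and let $Z$ be the part of this set on which $\operatorname{rank}H'=r$. Take $\bar z\in Z$. Write $H'(z)$ in blocks $J_{11},J_{12},J_{21},J_{22}$ with respect to the decompositions
$$\mathbb R^n=(\ker H'(\bar z))^\perp\oplus\ker H'(\bar z),\qquad \mathbb R^N=\operatorname{im}H'(\bar z)\oplus(\operatorname{im}H'(\bar z))^\perp .$$
At $\bar z$, the block $J_{11}$ is invertible and the other three vanish. Hence the Schur complement $S=J_{22}-J_{21}J_{11}^{-1}J_{12}$ is $C^1$ near $\bar z$, vanishes there on $Z$, and satisfies $S'(\bar z)=J_{22}'(\bar z)$.

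The kernel of the derivative of $(H,S)$ at $\bar z$ is therefore
$$E=\{h\in\ker H'(\bar z)\mid P(\bar z)H''(\bar z)[h,\xi]=0\ \ \forall\,\xi\in\ker H'(\bar z)\}.$$
This subspace lies in $T_2(H,\bar z)$, so $\dim E<j$. Select $n-\dim E$ components of $(H,S)$ with independent gradients at $\bar z$. Near $\bar z$, their common zeros form a $C^1$ manifold of dimension $\dim E$ containing $Z$. Countably many such neighborhoods cover $Z$. ∎

**Lemma 2.** *Every $\bar z$ has a neighborhood in which $\operatorname{rank}H'(z)\ge\operatorname{rank}H'(\bar z)$, and in which equality of these ranks implies $\tau(H,z)\le\tau(H,\bar z)$.*

*Proof.* The rank is lower semicontinuous. Suppose that $z^\nu\to\bar z$, that the ranks are equal, and that each $T_2(H,z^\nu)$ contains a subspace of dimension $j$. Equality of ranks gives $P(z^\nu)\to P(\bar z)$. Along a subsequence, the subspaces converge to a subspace $E$ of dimension $j$. Passing to the limit in
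$$H'(z^\nu)h=0,\qquad P(z^\nu)H''(z^\nu)[h,h]=0$$
shows that $E\subset T_2(H,\bar z)$. ∎

For the rest of this section we assume the following.

**(H1)** The mapping $\varphi:\mathbb R^m\times\mathbb R^k\to\mathbb R^N$ is $C^2$.

**(H2)** There is a compact set $U\subset\mathbb R^k$ such that, for each $a\in[0,1]^m$, the equation $\varphi(a,u)=0$ has a solution $u\in U$.

**Theorem 2.** *Assume (H1) and (H2).*

*(a) If $m>m_k$, there exist a zero $\bar z=(\bar a,\bar u)$ of $\varphi$ with $\bar a\ge0$, and a vector $(v,w)\in T_2(\varphi,\bar z)$, such that $v_i<0=\bar a_i$ for some $i$.*

*(b) If $m\ge m_{k+1}$, they can be chosen so that also $v_{i'}>0=\bar a_{i'}$ for some $i'$.*

*Proof.* For $j=0,\dots,m$, define
$$\Delta_j=(0,1)^j\times\{0\}\subset\mathbb R^m,\qquad L_j=(\mathbb R^j\times\{0\})\times\mathbb R^k,$$
and let $\varphi_j$ be the restriction of $\varphi$ to $L_j$. Starting from $W_{m+1}=\{z\in[0,1]^m\times U\mid\varphi(z)=0\}$, put
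$$W_j=\{z\in(\Delta_j\times U)\cap\operatorname{cl}W_{j+1}\mid\tau(\varphi_j,z)\ge j\},\qquad j=m,\dots,0.$$

We claim that the projection of $W_j$ to the $a$-space is dense in $\Delta_j$. By (H2) if $j=m$, and by downward induction and compactness if $j<m$, the projection of $\operatorname{cl}W_{j+1}$ contains $\Delta_j$. For $j\ge1$, Lemma 1 shows that the zeros of $\varphi_j$ with $\tau(\varphi_j,z)<j$ project to a set of $j$-dimensional measure zero. For $j=0$ there are no such zeros. This proves the claim. In particular, $W_0\neq\emptyset$.

Choose successively points $z^j\in W_j$ and open sets $O_0\supset O_1\supset\dots\supset O_m$ with $z^j\in O_j$. Take $O_j$ so small that, for every $l>j$, Lemma 2 applies to $\varphi_l$ at $z^j$ on $O_j\cap L_l$. The next point $z^{j+1}$ can always be found in $O_j$, because $z^j\in\operatorname{cl}W_{j+1}$.

Let $r_j=\operatorname{rank}\varphi_j'(z^j)$. Since
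$$j\le\tau(\varphi_j,z^j)\le\dim\ker\varphi_j'(z^j)=j+k-r_j,$$
we have $0\le r_j\le k$. We shall bound the number of times each value occurs.

Suppose that the assertion under consideration fails. Put $\sigma=0$ in case (a) and $\sigma=1$ in case (b). Then every subspace $E\subset T_2(\varphi,z^j)$ satisfies
$$\dim E\le\dim(E\cap L_j)+\sigma. \tag{4}$$
To see this, project $E$ onto the coordinates $v_{j+1},\dots,v_m$. A nonzero image contains a vector with a negative entry. An image of dimension at least two contains a nonzero vector with zero sum, which has entries of both signs.

Now let $j<l$ and $r_j=r_l=r$. As $z^l\in O_j$,
$$r=\operatorname{rank}\varphi_j'(z^j)\le\operatorname{rank}\varphi_l'(z^j)\le\operatorname{rank}\varphi_l'(z^l)=r.$$
Lemma 2 gives $\tau(\varphi_l,z^j)\ge\tau(\varphi_l,z^l)\ge l$. Hence there is an $l$-dimensional subspace
$$E\subset T_2(\varphi_l,z^j)\subset T_2(\varphi,z^j).$$
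Since $E\cap L_j\subset\ker\varphi_j'(z^j)$, inequality (4) yields $l-j\le k-r+\sigma$.

Thus at most $k-r+1+\sigma$ of the numbers $r_0,\dots,r_m$ equal $r$. Consequently,
$$m+1\le\sum_{r=0}^k(k-r+1+\sigma)=m_k+1+\sigma(k+1).$$
In case (a) this gives $m\le m_k$. In case (b) it gives $m\le m_{k+1}-1$. Each contradicts the corresponding assumption. ∎

## 3. Smooth equations for the nonnegative orthant

It will be enough to cover a small part of the cone
$$K_m=\{a\in\mathbb R^m\mid a_1\ge\dots\ge a_m\ge0\}.$$

**Definition 3.** A mapping $\psi:\mathbb R^m\times\mathbb R^k\to\mathbb R^N$ is *admissible* if it has the following two properties.

**(A1)** For some $M>0$, we have $d(a)^2\le M\|\psi(a,u)\|$ for all $(a,u)$.

**(A2)** There exist $\eta>0$ and a compact set $U$ such that, for every $a\in K_m$ with $a_1\le\eta$, the equation $\psi(a,u)=0$ has a solution $u\in U$.

Setting the last coordinates of $a$ to zero preserves admissibility. Hence a construction in one dimension serves in all smaller dimensions.

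We use two elementary inequalities. First, if $\rho\ge0$ and $c\ge\rho\mathbf 1$, the ball with center $c$ and radius $\rho$ lies in the orthant. Therefore
$$d(y)^2\le\bigl|\,\|y-c\|^2-\rho^2\bigr|\qquad\forall\,y. \tag{5}$$
Second, for a vector $q$ and $t\in[0,1]$, write $[q]_t=(tq,\,t(1-t)q)$. Since $\min\{t,1-t\}\le2t(1-t)$,
$$\min\{\|p\|,\|p+q\|\}\le\|p+tq\|+2t(1-t)\|q\|\le3\,\|(p,0)+[q]_t\|. \tag{6}$$
This allows us to interpolate between two mappings without losing (A1).

The main idea is as follows. A sphere inside $\mathbb R^{k+1}_+$, moved by $k$ parameters, certifies $k+1$ signs through a single equation. The position of a given point on the moving sphere still has $k-1$ degrees of freedom. These serve as auxiliary variables for the remaining coordinates, which leads to the sum $m_k=(k+1)+k+\dots+2$.

**Proposition 1.** *For $k\ge1$ and $m=m_k$, there is an admissible $C^2$ mapping with $k$ auxiliary variables.*

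*Proof.* We construct, by induction on $k$, a $C^2$ mapping $\psi(a,u)=Q(a)+R(a,u)$ that satisfies (A1) and, for some $M$, the following conditions:

(i) $Q$ is homogeneous quadratic and $\|a\|^2\le M\|Q(a)\|$;

(ii) $R$, $R'$ and $R''$ vanish at the origin;

(iii) every sufficiently small $a\in K_m$ admits $u$ with $\psi(a,u)=0$ and $\|u\|^2\le Ma_1$.

For $k=1$, take
$$\psi(a,u)=(a_1-u^2)^2+(a_2-u^2)^2-u^4. \tag{7}$$
Here $Q(a)=\|a\|^2$, property (A1) follows from (5), and a zero is given by $u^2=a_1+a_2+\sqrt{2a_1a_2}$.

Let $k\ge2$ and $m'=m_{k-1}$. Let $\psi(b,w)=Q(b)+R(b,w)$ be the mapping already constructed on $\mathbb R^{m'}\times\mathbb R^{k-1}$. After rescaling $w$, we may assume that (iii) holds with $\|w\|^2\le b_1/24$.

*Step 1: localization.* For $0<r\le1$, put
$$R_r(b,w)=[R(b,w)]_{\chi((b,w)/r)},\qquad\psi_r=(Q,0)+R_r.$$
By (ii) and the Leibniz rule, the $C^2$ norm of $R_r$ tends to zero as $r\to0$. By (6), (i) and (A1),
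$$d(b)^2\le3M\|\psi_r(b,w)\|\qquad\forall\,(b,w). \tag{8}$$

Near the origin, $\psi_r=(\psi,0)$. It follows that there is a finite set $S_r\subset K_{m'}\cap[0,2]^{m'}$ with this property: for every $b\in K_{m'}\cap[0,2]^{m'}$, there exist $c\in S_r$ and $w$ such that
$$\psi_r(b-c,w)=0,\qquad\|w\|^2\le b_1/24. \tag{9}$$
Indeed, obtain $c$ by rounding the differences $b_i-b_{i+1}$, with $b_{m'+1}=0$, down to a sufficiently fine grid. Then $b-c$ is a small element of $K_{m'}$, and (iii) applies.

Choose $r_n\to0$ so slowly that $|S_{r_n}|\le n$ for all large $n$. Only such $n$ are used below. Set
$$\rho_n=(5/6)^n,\qquad\lambda_n=\rho_n^{3/4}.$$

*Step 2: the pieces.* Use variables $\xi=(y,b,s)\in\mathbb R^{k+1}\times\mathbb R^{m'}\times\mathbb R$. A prime on a vector in $\mathbb R^{k+1}$ denotes its first $k-1$ coordinates. For $c\in S_{r_n}$, define
$$\zeta=y-\rho_n\mathbf 1-32\rho_n(s/\lambda_n)^2e^k,$$
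$$\Psi_{n,c}(\xi)=\Bigl(\|\zeta\|^2-\rho_n^2,\ \ \rho_n^2\,\psi_{r_n}\bigl(b/\rho_n-c,\ \zeta'/\rho_n\bigr)\Bigr).$$
By (5) and (8),
$$d(y,b)^2\le(1+3M)\|\Psi_{n,c}(\xi)\|\qquad\forall\,\xi. \tag{10}$$

Let $\hat Q(y,b)=(\|y\|^2,Q(b),0)$ and $\mu=\rho_n/\lambda_n$, so that $\mu\to0$. The two components of $\lambda_n^{-2}\Psi_{n,c}(\lambda_n\xi)$ are
$$\|y-\mu\mathbf 1-32\mu s^2e^k\|^2-\mu^2$$
and
$$(Q(b-\mu c),0)+\mu^2R_{r_n}(b/\mu-c,\ y'/\mu-\mathbf 1).$$
The $C^2$ norm of the last term is at most that of $R_{r_n}$. Hence, uniformly in $c$,
$$\lambda_n^{-2}\Psi_{n,c}(\lambda_n\,\cdot)\to\hat Q\quad\text{in }C^2\text{ on the unit ball}. \tag{11}$$

*Step 3: assembly.* Let $\Lambda_n=3\sum_{j\ge n}j\lambda_j$, and note that $\Lambda_n=o(\sqrt{\rho_n})$. Inside $(\Lambda_{n+1},\Lambda_n)$, choose disjoint closed intervals of length $2\lambda_n$, one for each $c\in S_{r_n}$. Denote their midpoints by $s_{n,c}$. The balls with centers $\xi_{n,c}=(0,0,s_{n,c})$ and radii $\lambda_n$ are disjoint and accumulate only at the origin.

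On each such ball, put
$$\hat R(\xi)=\bigl[\Psi_{n,c}(\xi-\xi_{n,c})-\hat Q(y,b)\bigr]_{\chi((\xi-\xi_{n,c})/\lambda_n)},$$
and put $\hat R=0$ elsewhere. By (11), the derivatives of $\hat R$ of orders $j=0,1,2$ are $o(\lambda_n^{2-j})$ on these balls. So they tend to zero at the origin. Therefore $\hat R$ is $C^2$ everywhere, and it vanishes at the origin together with its first two derivatives.

Let $\hat\psi=(\hat Q,0)+\hat R$. By (6), (i) and (10), we have $d(y,b)^2\le M'\|\hat\psi(\xi)\|$ everywhere, for some $M'$.

The new mapping on $\mathbb R^{m_k}\times\mathbb R^k$ is obtained from $\hat\psi$ by the substitution
$$y=(a_1-u_1^2,\dots,a_{k-1}-u_{k-1}^2,\ a_k,\ a_{k+1}),\qquad b=(a_{k+2},\dots,a_{m_k}),\qquad s=u_k.$$
It satisfies (A1), because $d(a)\le d(y,b)$. It satisfies (i) and (ii) with quadratic part $(\hat Q(a),0)$, because $(y,b)=a+O(\|u\|^2)$.

*Step 4: existence of zeros.* Let $a\in K_{m_k}$ be small. If $a_k=0$, take $u_i=\sqrt{a_i}$ for $i<k$ and $u_k=0$. Then $\xi=0$, and (iii) holds.

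If $a_k>0$, choose $n$ such that $\rho=\rho_n$ satisfies $5/4\le a_k/\rho\le3/2$. Put $\beta=a_{k+1}/\rho\in[0,3/2]$. Applying (9) to $b/\rho$, we obtain $c\in S_{r_n}$ and $w$ with $\|w\|^2\le\beta/24$. In particular,
$$\|w\|\le1/4,\qquad\|w\|^2+(\beta-1)^2\le1.$$
Hence there is $\omega\in[0,1]$ such that $\zeta=\rho\,(w,-\omega,\beta-1)$ has norm $\rho$. This value of $\zeta$ is realized in the piece indexed by $(n,c)$ by taking
$$u_i^2=a_i-\rho(1+w_i)\quad(i<k),\qquad 32\Bigl(\frac{u_k-s_{n,c}}{\lambda_n}\Bigr)^2=\frac{a_k}\rho-1+\omega.$$
The right-hand sides lie in $[0,a_1]$ and $[0,2]$, respectively. Thus $u$ is real and $|u_k-s_{n,c}|\le\lambda_n/4$.

Moreover, $\|(y,b)\|=O(\rho_n)=o(\lambda_n)$. For small $a$, the cutoff in Step 3 therefore equals $1$ at $\xi$, and $\hat\psi(\xi)=0$. Finally,
$$\|u\|^2\le(k-1)a_1+\Lambda_n^2\le ka_1$$
for small $a$. This proves (iii) and completes the induction. ∎

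For infinite smoothness, we let one extra variable record the orders of magnitude of all the coordinates. The next lemma makes this possible.

**Lemma 3.** *For $q\in(0,1)$, there is a $C^\infty$ curve $\theta:\mathbb R\to[0,1]^m$, vanishing outside $[0,1]$, whose image contains $\Theta_m=\{1,q,q^2,\dots\}^m$.*

*Proof.* We use induction on $m$. The points of $\Theta_m$ having a coordinate equal to $1$ form $m$ copies of $\Theta_{m-1}$, or a single point if $m=1$. To cover one copy, add to the curve for $m-1$ a smooth compactly supported coordinate that has values in $[0,1]$ and equals $1$ on $[0,1]$. Running the $m$ curves in succession and rescaling the parameter gives a smooth curve $\omega$, supported in $(0,1)$, through all these points.

Every point of $\Theta_m$ is $q^n$ times such a point, for some $n\ge0$. On $[1/(n+2),1/(n+1)]$, let $\theta$ be $q^n\omega$, reparametrized affinely. Put $\theta=0$ elsewhere. On the $n$th interval the $j$th derivative is $O(q^n(n+2)^{2j})$, so $\theta$ is $C^\infty$. ∎

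**Proposition 2.** *For $k\ge1$ and $m=m_k$, there is an admissible $C^\infty$ mapping with $k+1$ auxiliary variables.*

*Proof.* Denote the auxiliary variables by $(u,s)\in\mathbb R^k\times\mathbb R$. Put $\varepsilon=2^{-k-2}/m$, and take the curve of Lemma 3 with $q=1-\varepsilon$. Let
$$\delta_i=\theta_1(s)\cdots\theta_i(s),\qquad i=1,\dots,m.$$
Split $\{1,\dots,m\}$ into consecutive blocks $B_1,\dots,B_k$ of sizes $k+1,k,\dots,2$. Let $\rho_j$ be the value of $\delta_i$ at the last index of $B_j$.

Suppose that $j\ge2$ and that $i\in B_j$ is not last in its block. Let $p(i)$ be the index occupying the same position in $B_{j-1}$. These indices exhaust $B_{j-1}$ except for its last two elements. We interpret $\delta_i/\rho_{j-1}$ as the corresponding product of coordinates of $\theta(s)$. It is thus a smooth function with values in $[0,1]$.

Define recursively
$$z_i=a_i-\delta_i-\begin{cases}0,& i\text{ last in its block},\\ \frac12\delta_i\sin u_i,& i\in B_1\text{ not last},\\ (\delta_i/\rho_{j-1})\,z_{p(i)},& i\in B_j\text{ not last},\ j\ge2,\end{cases} \tag{12}$$
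and set
$$\psi_j(a,u,s)=\|z_{B_j}\|^2-4^{-j-1}\rho_j^2,\qquad j=1,\dots,k.$$
This mapping is $C^\infty$.

To prove (A1), put $t=\|\psi\|^{1/2}$. For $i\in B_j$ we have $|z_i|\le\rho_j/2+t\le\delta_i/2+t$. It follows that the last term in (12) also has absolute value at most $\delta_i/2+t$. Hence $a_i\ge-2t$, and $d(a)^2\le4m\|\psi\|$.

We prove (A2) with $\eta=1$ and $U=[-\pi/2,\pi/2]^k\times[0,1]$. By compactness, it suffices to treat $a\in K_m$ with $a_1\le1$ and $a_m>0$. By Lemma 3, we can choose $s$ so that each $\delta_i$ is the smallest power of $q$ that is at least $a_i$. Then $|a_i-\delta_i|\le\varepsilon\delta_i$.

We now choose $z_{B_k},\dots,z_{B_1}$, in this order, so that (12) holds and $\|z_{B_j}\|=2^{-j-1}\rho_j$. In $B_j$, equation (12) prescribes the last coordinate, whose absolute value is at most $\varepsilon\rho_j$. If $j<k$, it also prescribes
$$z_{p(i)}=\rho_j\,\frac{a_i-\delta_i-z_i}{\delta_i},\qquad i\in B_{j+1}\text{ not last}.$$
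Since $\delta_i\ge\rho_{j+1}$ here, the prescribed coordinates together have norm at most
$$\rho_j(m\varepsilon+2^{-j-2})\le2^{-j-1}\rho_j.$$
The next-to-last coordinate of $B_j$ is free, and we use it to obtain the required norm.

It remains to solve $\frac12\sin u_i=(a_i-\delta_i-z_i)/\delta_i$ for $i\le k$. This is possible because the right-hand side has absolute value at most $\varepsilon+1/4\le1/2$. ∎

The last construction shows that continuity of the second derivative is essential in Theorem 2.

**Proposition 3.** *For every $m$, there is an admissible function with one auxiliary variable that is twice differentiable everywhere and has a Lipschitzian derivative.*

*Proof.* We construct functions $\psi_m(a,s)\ge d(a)^2$ with bounded second derivative, satisfying (A2) with $\eta=1$. Start from $\psi_0=0$.

Let $p\ge0$ be smooth, with $p(t)=t^2$ for $t\le0$ and $p=0$ on $[1/2,1]$. For large $L$, put
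$$R(a,s)=\chi((a,s)/L)\,\bigl(p(a_1)+\psi_{m-1}(a_2,\dots,a_m,s)-\|a\|^2\bigr).$$
The function $\|a\|^2+R$ is a convex combination of two functions that are at least $d(a)^2$. It has a zero over every $a\in K_m$ with $1/2\le a_1\le1$. Define
$$\psi_m(a,s)=\|a\|^2+\sum_{n\ge0}4^{-n}R\bigl(2^na,\ 2^n(s-L'2^{-n/2})\bigr),$$
with $L'$ so large that the supports of the summands are disjoint and miss the origin. Then $\psi_m\ge d(a)^2$, and (A2) holds.

Off the origin, the sum is locally finite and has bounded second derivative. It is $O(s^4)$, and its gradient is $O(s^2)$. Hence it is also twice differentiable at the origin. ∎

## 4. Reformulations of the nonlinear complementarity problem

We can now prove the main result.

**Theorem 3.** *Let $m\ge2$.*

*(a) There exist a $C^2$ reformulation with $\kappa(m)$ auxiliary variables, a $C^\infty$ reformulation with $\kappa(m)+1$, and an everywhere twice differentiable reformulation with one. For each of them, for every continuous $g$ and bounded $V\subset\mathbb R^m$, there is $M>0$ such that*
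$$\|F(x)\|\le M\|G(x,u)\|\qquad\forall\,x\in V,\ \forall\,u. \tag{13}$$
*In particular, each has the square-root bound at all 2-regular solutions and at all solutions of affine problems.*

*(b) A $C^2$ reformulation with $k<\kappa(m)$ fails to have the square-root bound at some solution of the problem with $g\equiv0$.*

*(c) Suppose that a reformulation is $C^2$ and $k<\kappa(m+1)-1$, or that it is twice differentiable and $k=0$. Then it fails to have the square-root bound at a 2-regular solution of some NCP in which $g$ is a polynomial mapping of degree at most two.*

*Proof.* (a) Let $\psi$ be the admissible mapping from Proposition 1, 2 or 3. Rescale its auxiliary variables so that the set $U$ in (A2) lies in the ball of radius $1/2$. Let $\pi_1,\dots,\pi_{m!}$ be the coordinate permutations of $\mathbb R^m$. Put $u^j=u-3je^1$ and $\tilde a_i=\eta\tanh a_i$, and define
$$\varphi(a,u)=\Bigl(\sum_j\chi(u^j)\,\psi(\pi_j\tilde a,u^j),\ \ 1-\sum_j\chi(u^j)\Bigr).$$

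At most one of the numbers $\chi(u^j)$ is nonzero. If $a\ge0$, some $\pi_j\tilde a$ lies in $K_m$, so $\varphi(a,\cdot)$ has a zero in a fixed compact set.

If some $\chi(u^j)\ge1/2$, then (A1) gives $d(\tilde a)^2\le2M\|\varphi(a,u)\|$. Otherwise $\|\varphi(a,u)\|\ge1/2$. Hence, for $a$ in any bounded set and all $u$,
$$d(a)^2\le M'\|\varphi(a,u)\|. \tag{14}$$

Now set
$$\Phi(a,b,u)=\bigl(a_1b_1,\dots,a_mb_m,\ \varphi(a+b,u)\bigr).$$
This is a reformulation, since $(a,b)\in\Gamma$ exactly when $a+b\ge0$ and all $a_ib_i$ vanish. It has the required smoothness. Finally, (13) follows from (1) and (14).

(b) The mapping $\varphi(a,u)=\Phi(a,0,u)$ satisfies (H1) and (H2), and $m>m_k$. Take $(\bar a,\bar u)$ and $(v,w)$ from Theorem 2(a), scaled so that $\|v\|=1$. Remark 1 gives a curve
$$x(t)=\bar a+tv+t^2\tilde v,\qquad u(t)=\bar u+tw+t^2\tilde w,\qquad\varphi(x(t),u(t))=o(t^2). \tag{15}$$
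For $g\equiv0$ we have $D=\mathbb R^m_+$ and $G=\varphi$. Since $v_i<0=\bar a_i$, we get $\operatorname{dist}(x(t),D)\ge|v_i|t/2$ for small $t>0$. The square-root bound fails at $\bar a$.

(c) In the first case $m\ge m_{k+1}$. Theorem 2(b) then gives a curve (15) such that $\|v\|=1$ and $v$ has entries of both signs on $I=\{i\mid\bar a_i=0\}$.

In the second case, $\varphi(a)=\Phi(a,0)$ vanishes on the orthant. Its second-order Taylor polynomial at $0$ is therefore zero. We obtain a curve with the same properties by taking $\bar a=\tilde v=0$ and $v=(e^1-e^2)/\sqrt2$.

In both cases, let $A$ be the orthogonal projector onto $v^\perp$, and define
$$g(x)=A\bigl(x-\bar a-\langle v,x-\bar a\rangle^2\,\tilde v\bigr).$$
Then $g(\bar a)=0$ and $g'(\bar a)=A$. In particular, $\bar x=\bar a$ solves NCP.

A solution $h$ of (3) satisfies $\langle h,Ah\rangle=0$, so it is a multiple of $v$. It also satisfies $h_i\ge0$ for $i\in I$, which forces $h=0$. By Theorem 1, $\bar x$ is a 2-regular solution and is isolated. Thus
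$$\operatorname{dist}(x(t),D)=t+O(t^2)\qquad(t\to0+).$$

On the other hand, $g(x(t))=O(t^3)$, and $g(x(t))=0$ in the second case. Hence
$$G(x(t),u(t))=\varphi(x(t),u(t))+O(t^3)=o(t^2),$$
and the square-root bound fails. ∎

*Remark 2.* The proof of (b) uses only (H1) and (H2). Together with (14), it shows that $\kappa(m)$ is exactly the number of locally bounded slack variables needed to write $x\ge0$ as $C^2$ equations with a square-root error bound in $x$. This lower bound does not depend on how the equations are obtained.

*Remark 3.* If $\Phi$ is $C^3$, the residual along the curves in (b) and (c) is $O(t^3)$. Every error bound with exponent greater than $1/3$ then fails.

*Remark 4.* Two gaps of one variable remain. If the bound is required only at 2-regular solutions, the least $k$ for $C^2$ reformulations lies between $\kappa(m+1)-1$ and $\kappa(m)$. These numbers coincide for $m=2,5,9,14,\dots$ and differ by one otherwise. We also do not know in general whether $C^\infty$ smoothness needs the extra variable. The constructions establish the count and are not proposed for computation.

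## 5. Convergence rate of penalty methods

Let $\bar x$ be a 2-regular solution of NCP, and let $f$ be Lipschitz continuous. Being isolated, $\bar x$ is a local minimizer of $f$ over $D$. The analysis in [4, Sect. 4] gives the rate $O(\alpha^{-1/3})$ in objective values for the penalty function $f+\alpha\|F\|^2$. Theorem 3 shows how many auxiliary variables are needed to retain this rate with a $C^2$ residual.

Let $V$ be a small closed ball centered at $\bar x$. Let $U$ be a compact neighborhood of a point $\bar u$ with $G(\bar x,\bar u)=0$. Denote by $(x_\alpha,u_\alpha)$ a global minimizer of
$$f(x)+\alpha\|G(x,u)\|^2$$
over $V\times U$, and put $\varepsilon(\alpha)=f(\bar x)-f(x_\alpha)$.

**Theorem 4.** *Let $m\ge2$.*

*(a) For the reformulations of Theorem 3(a), $0\le\varepsilon(\alpha)=O(\alpha^{-1/3})$ as $\alpha\to\infty$.*

*(b) For every $C^2$ reformulation with $k<\kappa(m+1)-1$, there exist a polynomial mapping $g$ of degree at most two, a 2-regular solution $\bar x$, a point $\bar u$ as above and a linear function $f$ such that $\alpha^{1/3}\varepsilon(\alpha)\to\infty$. If the reformulation is $C^3$, then $\varepsilon(\alpha)\ge c\,\alpha^{-1/5}$ for some $c>0$ and all large $\alpha$.*

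*Proof.* (a) Let $\ell$ be a Lipschitz constant of $f$. Comparison with $(\bar x,\bar u)$, followed by the square-root bound, gives
$$\alpha\|G(x_\alpha,u_\alpha)\|^2\le\varepsilon(\alpha)\le\ell\|x_\alpha-\bar x\|\le\ell M\|G(x_\alpha,u_\alpha)\|^{1/2}.$$
Eliminating $\|G(x_\alpha,u_\alpha)\|$ yields $0\le\varepsilon(\alpha)\le(\ell M)^{4/3}\alpha^{-1/3}$.

(b) Take the problem and the curve from the proof of Theorem 3(c), and let $f(x)=-\langle v,x\rangle$. Comparison with $(x(t),u(t))$ gives, for small $t>0$,
$$\varepsilon(\alpha)\ge t/2-\alpha\|G(x(t),u(t))\|^2.$$
The squared residual is $o(t^4)$. Taking $t=L\alpha^{-1/3}$, we obtain $\liminf\alpha^{1/3}\varepsilon(\alpha)\ge L/2$ for every $L>0$.

In the $C^3$ case the squared residual is $O(t^6)$. The last assertion follows by taking $t=c'\alpha^{-1/5}$ with $c'>0$ sufficiently small. ∎
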